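\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\rd}{rd}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dec}{dec}
\DeclareMathOperator{\conv}{conv}

\title{Machine Unlearning Beyond Differential Privacy:\\ Deletion Capacity versus Bits per Parameter}
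\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the deletion capacity of $(\eps,\delta)$-unlearning for Lipschitz convex losses when the unlearner sees only the trained model and the points to be deleted. For $n$ samples, dimension $d$ and excess risk $\alpha$, Huang and Canonne obtained capacity $n\eps\alpha/\sqrt{d\log(1/\delta)}$ from differential privacy, and stated that no algorithm without side information does better. We show that this rate can be exceeded for every Lipschitz convex loss, and that capacity is governed by the number $b$ of bits stored per model parameter. Let $\eps\le1$, let $b$ exceed a fixed polynomial in $1/\alpha$ and $\log(nd/\delta)$, and let $n\gtrsim\alpha^{-2}\log b$. The optimal capacity is then $\Theta(n\min\{\alpha,\alpha^2\log b\})$ for $d\ge\alpha^{-2}$, and $\Theta(n\alpha\min\{1,\log b/\sqrt{d\log(1/\alpha)}\})$ for $d\le\alpha^{-1.99}$. In between, we determine it up to a factor $\sqrt{\log(1/\alpha)}$. Our algorithm has $\eps=0$. Our impossibility result covers all algorithms, including those that read the deleted points and spend part of their bits on side information.
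\end{abstract}

\section{Introduction}

Data protection laws allow people to withdraw their data from an organization, and a model trained on that data should then behave as though it had never seen it. Retraining achieves this, but it requires keeping the training set, which is costly and is a privacy risk in itself. \emph{Machine unlearning}~\cite{CY15,GGVZ19} looks for ways to serve such requests while keeping less.

We work in the framework of Sekhari, Acharya, Kamath, and Suresh~\cite{SAKS21}. A learner $A$ turns a dataset $S$ of $n$ samples into a model $A(S)\in\R^d$, and may also keep side information $T(S)$. Given a request $U\subseteq S$, an unlearner $\bar A$ must produce a model that is $(\eps,\delta)$-indistinguishable from the one obtained by starting from $S\setminus U$. The \emph{deletion capacity} is the largest request size that can be served with excess population risk at most $\alpha$.

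Differential privacy (DP)~\cite{DMNS06} gives a solution with no side information: train a model that hides every group of $m$ records, and ignore the request. Huang and Canonne~\cite{HC23} showed that for Lipschitz convex losses this yields capacity of order
\begin{equation}\label{eq:hc}
\frac{n\eps\alpha}{\sqrt{d\log(1/\delta)}}\,.
\end{equation}
Their main theorem also states that \eqref{eq:hc} is optimal among \emph{all} algorithms without side information. The proof of that part, however, concerns algorithms that are private for groups of $m$ records, and an unlearner that makes use of $U$ need not come from such an algorithm. The statement does fail, already for the linear loss used in its proof (Proposition~\ref{prop:linear}).

To repair it, one has to say what a model may contain. A vector of real numbers can carry arbitrary side information in its low-order digits, so forbidding $T(S)$ restricts little unless the precision of the model is limited too. We therefore charge for every stored bit, wherever it is kept, and ask: \emph{with $b$ bits per parameter, how many points can be unlearned, and when is differential privacy the best way to do it?}

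\subsection{Our contributions}

Our main result determines the deletion capacity as a function of $b$.

\begin{theorem}[Unlearning for convex losses (Informal; see Theorems~\ref{thm:lower} and~\ref{thm:upper})]\label{thm:main}
Let $0\le\eps\le1$ and $0<\delta\le1/30$, and suppose that $b\ge\mathrm{poly}(1/\alpha,\log(nd/\delta))$ and $n\gtrsim\alpha^{-2}\log b$. Every $1$-Lipschitz convex loss on the unit ball of $\R^d$ has an $(\eps,\delta)$-unlearning algorithm that stores only its model, uses $b$ bits per parameter, and has deletion capacity at least of order
\[
\begin{cases}
n\alpha\cdot\min\Big\{1,\ \dfrac{\log b}{\sqrt{d\log(1/\alpha)}}\Big\} & \text{if } d\le\alpha^{-1.99},\\[3mm]
n\alpha\cdot\min\{1,\ \alpha\log b\} & \text{if } d\ge\alpha^{-2}.
\end{cases}
\]
For some such loss, no algorithm with $b$ bits per parameter does better by more than a constant factor, with or without side information. For $\alpha^{-1.99}<d<\alpha^{-2}$, our two bounds differ by a factor $O(\sqrt{\log(1/\alpha)})$.
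\end{theorem}

This has three consequences.

\begin{itemize}
\item \emph{The rate \eqref{eq:hc} is not optimal.} In every dimension the factor $\eps/\sqrt{\log(1/\delta)}$ disappears, as our algorithm has $\eps=0$. The capacity also stops decreasing with the dimension at $d\approx\alpha^{-2}$. For fixed $\alpha$, polylogarithmically many bits per parameter suffice to delete $\Omega(n)$ points, against $O(n/\sqrt d)$ in \eqref{eq:hc}.

\item \emph{In moderate dimension, DP is nearly optimal after all.} Our upper bound holds for every $b\ge1$. When $d\le\alpha^{-2}$ and $\eps=\Theta(1)$, it shows that no algorithm with polynomial memory beats \eqref{eq:hc} by more than logarithmic factors. In this regime it gives the conclusion sought in~\cite{HC23}, up to those factors, and extends it to algorithms with side information.

\item \emph{The capacity of unrestricted unlearning costs exponential memory.} The best possible capacity is $\Theta(\alpha n)$. Reaching it requires $\log(b/\alpha)=\Omega(\min\{\sqrt d,1/\alpha\})$, and this exponent is correct up to logarithmic factors.
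\end{itemize}

We obtain the same capacity for \emph{pure} unlearning, that is, $\delta=0$ and $0<\eps\le1$, when $b\ge\mathrm{poly}(d,1/\alpha,\log(n/\eps))$ (Theorem~\ref{thm:pure}). The bounds stated for this case in~\cite{HC23} are $\Omega(\eps n\alpha^2/d)$ and $O(\eps n\alpha/d)$.

\subsection{Related work}

Closest to our work are~\cite{HC23} and~\cite{SAKS21}. The latter beats DP by storing a Hessian, for losses whose Hessian is Lipschitz; we assume no smoothness. If the unlearner can access the retained data, dimension-free capacity is possible for smooth strongly convex losses. This was studied by Allouah, Kazdan, Guerraoui, and Koyejo~\cite{AKGK24}, and Regehr, Kamath, and Lowy~\cite{RKL26} found the optimal rate up to the condition number. Regehr et al.\ also remark that the impossibility results of~\cite{HC23} are DP-based and do not cover all unlearners. Our Lemma~\ref{lem:ceiling} adapts their packing argument. Neither work limits memory.

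Memory lower bounds are known for other unlearning problems. Ghazi et al.~\cite{GKKMSZ23} and Cherapanamjeri et al.~\cite{CGRSS25} treat empirical risk minimization and realizability testing for hypothesis classes. Like the arguments of~\cite{GKKMSZ23}, our impossibility proof ends with an indexing problem. Radi\'c, Singhal, and Sanyal~\cite{RSS26} study unlearners that see only the model and the request. They note that a model can encode the whole dataset, and bound the information it must hold in terms of the retraining outputs of a given learner. Cheng, Shomorony, and Zhao~\cite{CSZ27} prove limits for unlearners given prescribed statistics, such as a Hessian. In our setting the learner is arbitrary, and may use its error budget $\alpha$ to make unlearning easy. To our knowledge, no trade-off between memory and deletion capacity was known for all such learners.

Our algorithm builds on several existing ideas. Ullah et al.~\cite{UMRRA21} unlearn by rejection sampling on a stored run of noisy gradient descent, and return to the retained data upon rejection. Keeping several models is familiar from~\cite{BCC21}. We choose among stored runs with the independence Metropolis sampler, analyzed as in~\cite{MT96}. Lemma~\ref{lem:cover} applies Maurey's sampling method~\cite{Pis81} to the likelihood of a fixed transcript, an idea that Fitzsimons~\cite{Fit26} used for pure-DP query release. Our generalization argument uses the nonnegativity of a convex loss minus its linearization, following Carmon, Livni, and Yehudayoff~\cite{CLY23}, and a variant of the known generalization bounds for DP~\cite{DFHPRR15,FS17}.

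\subsection{Organization of the paper}

Section~\ref{sec:prelims} fixes definitions. Section~\ref{sec:main} states the results formally and outlines the arguments, and Section~\ref{sec:discussion} discusses their limits. Complete proofs are in the appendices.

\section{Preliminaries}\label{sec:prelims}

All norms are Euclidean.

\subsection{Differential Privacy}

An algorithm $\cM$ is \emph{$(\eps,\delta)$-DP} if $\Pr[\cM(S)\in E]\le e^\eps\Pr[\cM(S')\in E]+\delta$ for all events $E$ and all $S,S'$ that differ by replacing one record. We use DP only to prove generalization, through the following fact.

\begin{proposition}[Composition of Gaussian mechanisms~\cite{BS16}]\label{prop:gauss}
Suppose $N$ adaptively chosen vector-valued queries, each of $\ell_2$-sensitivity at most $\Delta$, are answered with independent $\mathcal N(0,\sigma^2I)$ noise. Let $\rho=N\Delta^2/(2\sigma^2)$. Then the sequence of answers is $(\rho+2\sqrt{\rho\ln(1/\eta)},\eta)$-DP for every $\eta\in(0,1)$.
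\end{proposition}

\subsection{Learning}

The parameter space $\cW$ is a closed convex subset of the unit ball of $\R^d$ with more than one point. A \emph{Lipschitz convex loss} is a map $f\colon\cW\times\cX\to\R$ such that each $f(\cdot,x)$ is convex and $1$-Lipschitz. We fix a measurable choice of subgradients $\nabla f(w,x)$ of norm at most $1$. For a distribution $\cD$ on $\cX$, let $F(w)=\E_{x\sim\cD}f(w,x)$ and $F^*=\min_{w\in\cW}F(w)$.

\subsection{Unlearning}

Datasets and requests are multisets. As in~\cite{SAKS21,HC23}, algorithms may depend on $f$ and on $n,m,\alpha,\eps,\delta$, but not on $\cD$.

\begin{definition}[$(\eps,\delta)$-unlearning~\cite{SAKS21}]
A pair $(A,\bar A)$ with side information $T$ is \emph{$(\eps,\delta)$-unlearning for $m$ deletions} if the following holds for every $S$ of size $n$ and every $U\subseteq S$ with $|U|\le m$. The laws $P$ of $\bar A(U,A(S),T(S))$ and $P'$ of $\bar A(\emptyset,A(S\setminus U),T(S\setminus U))$ satisfy $P(E)\le e^\eps P'(E)+\delta$ and $P'(E)\le e^\eps P(E)+\delta$ for all events $E$.
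\end{definition}

The pair \emph{takes no side information} if $T$ is constant. It is \emph{lazy}~\cite{HC23} if $\bar A$ returns the model unchanged when $U=\emptyset$.

\begin{definition}[Deletion capacity~\cite{SAKS21}]
The capacity $m^{A,\bar A}_{\eps,\delta}(\alpha)$ is the largest $m\le n$ such that the pair is $(\eps,\delta)$-unlearning for $m$ deletions and, for every $\cD$,
\[
\E\Big[\max_{U\subseteq S,\ |U|\le m}F\big(\bar A(U,A(S),T(S))\big)-F^*\Big]\le\alpha .
\]
The expectation is over $S\sim\cD^n$ and the coins of the algorithms.
\end{definition}

Since the maximum is inside the expectation, accuracy must hold even for requests chosen after seeing the model.

\begin{definition}[Bits per parameter]
A pair \emph{uses $b$ bits per parameter} if, on datasets of size $n$, the stored state $(A(S),T(S))$ takes values in a fixed set of at most $2^{bd}$ elements.
\end{definition}

For example, a model held as $d$ double-precision numbers, with no side information, has $b=64$. We do not restrict running time.

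\section{Main result}\label{sec:main}

We state the two halves of Theorem~\ref{thm:main} separately. Below, $C$ and $c$ denote a large and a small positive absolute constant.

\begin{theorem}[Deletion capacity with $b$ bits per parameter, Lower Bound]\label{thm:lower}
Let $\alpha,\delta\in(0,1/2]$, $b\ge(\alpha^{-1}\ln(nd/\delta))^C$ and $n\ge C\alpha^{-2}\ln b$. For every Lipschitz convex loss there is a lazy pair $(A,\bar A)$ that takes no side information, uses $b$ bits per parameter, and satisfies
\[
m^{A,\bar A}_{0,\delta}(\alpha)\ \ge\ c\,n\alpha\cdot\min\left\{1,\ \frac{\ln b}{\sqrt{\min\{d\ln(1/\alpha),\ \alpha^{-2}\}}}\right\}.
\]
\end{theorem}

\begin{theorem}[Deletion capacity with $b$ bits per parameter, Upper Bound]\label{thm:upper}
For every $d$ there is a Lipschitz convex loss on the unit ball of $\R^d$ with the following property. Let $n,b\ge1$, $\alpha\in(0,1/2]$, $0\le\eps\le d$ and $0\le\delta\le e^{-\eps}/10$. Every pair $(A,\bar A)$ that uses $b$ bits per parameter satisfies
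\[
m^{A,\bar A}_{\eps,\delta}(\alpha)\ \le\ C\,n\alpha\cdot\min\left\{1,\ \frac{\eps+\ln(b/\alpha)}{\sqrt{d\ln\big(1+\frac1{\alpha^2d}\big)}}\right\}.
\]
\end{theorem}

To compare the bounds, note that $d\ln(1+1/(\alpha^2d))$ is $\Theta(\alpha^{-2})$ for $d\ge\alpha^{-2}$, is at least $\gamma d\ln(1/\alpha)$ for $d\le\alpha^{-2+\gamma}$, and is at least $d\ln2$ for all $d\le\alpha^{-2}$. Also $\ln(b/\alpha)\le2\ln b$ in the setting of Theorem~\ref{thm:lower}. This gives Theorem~\ref{thm:main}. The same comparison holds for all $\eps\le\min\{d,\ln b\}$ when $\delta\le e^{-\eps}/10$.

\paragraph{Outline of the algorithm.} Let $P_V$ be the law of a run of randomized gradient descent on a dataset $V$. We construct one distribution $Q_S$ with $P_{S\setminus U}\le R\,Q_S$ for all requests $U$ at once. For $p=m/n$, one can take $\ln R$ to be roughly $\min\{p/\alpha^2,\ p\sqrt d/\alpha\}$. The second term is linear in $p$, whereas Gaussian group privacy would charge $p^2d/\alpha^2$. The learner stores about $R\ln(1/\delta)$ runs drawn from $Q_S$, each with a few sums over $S$. By subtracting the contribution of $U$ from these sums, the unlearner finds the likelihood of each run under $P_{S\setminus U}$ and selects a run accordingly. Only runs with a certificate of accuracy are stored, so a request cannot steer the selection to a bad model.

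\paragraph{Outline of the impossibility proof.} We split the coordinates into blocks. Linear records push each block toward one of exponentially many codewords. A further convex record forces an accurate model to display a random \emph{tag} attached to that codeword. We then add records that cancel the push in one random block. A small request can now turn this block toward any codeword, without revealing any tag. The retained data do not show which block was chosen, so the algorithm cannot afford to neglect it. The stored state must therefore hold a large share of the tags.

\medskip
The lower bound extends to pure unlearning, which Theorem~\ref{thm:upper} already covers.

\begin{theorem}[Pure unlearning, Lower Bound]\label{thm:pure}
Let $\alpha\in(0,1/2]$, $\eps\in(0,1]$, $b\ge(d\alpha^{-1}\ln(2n/\eps))^C$ and $n\ge C\alpha^{-2}\ln b$. Then the conclusion of Theorem~\ref{thm:lower} holds with $m^{A,\bar A}_{\eps,0}(\alpha)$ in place of $m^{A,\bar A}_{0,\delta}(\alpha)$.
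\end{theorem}

Finally, we record a direct counterexample to~\cite[Theorem~3.2]{HC23} that hides nothing in low-order digits. It is an instance of the summation approach of~\cite{CY15}.

\begin{proposition}[Linear loss]\label{prop:linear}
Let $\cW$ and $\cX$ be the unit ball, $f(w,x)=-\ip wx$, $\alpha\in(0,1]$ and $n\ge64/\alpha^2$. There is a lazy pair with real-valued models and no side information such that $m^{A,\bar A}_{0,0}(\alpha)\ge\lfloor\alpha n/8\rfloor$.
\end{proposition}

\section{Discussion and future work}\label{sec:discussion}

For general Lipschitz convex losses, deletion capacity grows logarithmically with memory until it reaches $\Theta(\alpha n)$. Two gaps remain. Our bounds differ by up to $\sqrt{\log(1/\alpha)}$ when $d$ is slightly below $\alpha^{-2}$. Also, the algorithm needs $\mathrm{poly}(1/\alpha,\log(nd/\delta))$ bits per parameter, and for smaller $b$ we prove only the upper bound. The analogous trade-offs for smooth or strongly convex losses are open.

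Our algorithm serves a single batch of deletions, which is what the definition requires. We make no claim about sequences of requests or about computational efficiency.

\paragraph{A remark on privacy.} The model of Theorem~\ref{thm:lower} carries statistics of the training set in its low-order digits and is not differentially private. The absence of side information is therefore not a privacy guarantee in itself. It would be interesting to find the optimal capacity when the stored state must be DP for individual records and the unlearner may read the request.

\appendix

\section{Proof of Theorem~\ref{thm:lower} (Lower Bound)}\label{app:lower}

We first fix a small absolute constant $c_0$, and then take $C$ large in terms of $c_0$. Put
\[
a=\frac{\alpha}{600},\qquad N=\lceil a^{-2}\rceil,\qquad \ell=\ln b,\qquad \kappa=\min\{\alpha^{-1},\sqrt{d\ln(1/\alpha)}\},
\]
\[
m=\big\lfloor c_0\,n\alpha\min\{1,\ell/\kappa\}\big\rfloor,\qquad p=m/n .
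\]
The hypotheses give $\ell\ge C\ln(1/\alpha)$ and $\alpha^2n\ge C\ell$. The quantity inside the floor is therefore at least $c_0\alpha^2n\ge1$, so it suffices to achieve capacity $m$. We have
\begin{equation}\label{eq:p}
c_0\alpha^2/2\le p\le c_0\alpha\min\{1,\ell/\kappa\}\le a .
\end{equation}

\subsection{Gradient descent with a certificate}

Let $\rd\colon\R^d\to\R^d$ clip each coordinate to $[-2/a,2/a]$ and then round it toward zero to a multiple of $a/\sqrt d$. Its range $\Gamma$ has at most $(1+4\sqrt d/a^2)^d$ points. Clipping occurs only if $\|z\|>2/a$, so
\begin{equation}\label{eq:round}
\|\rd(z)\|\le\|z\|,\qquad \|\rd(z)-z\|\le a+\|z\|\,\one[\|z\|>2/a]\le a+a\|z\|^2/2 .
\end{equation}
Let $g(w,x)=\rd(\nabla f(w,x))$. This vector has norm at most $1$ and is within $a$ of $\nabla f(w,x)$. For a dataset $V$ with $n-m\le|V|\le n$, write
\[
G_V(w)=\frac1n\sum_{x\in V}g(w,x),\qquad F_V(w)=\frac1n\sum_{x\in V}f(w,x).
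\]

Fix $w_1\in\cW$. Any sequence $y_1,\dots,y_N\in\R^d$ determines iterates $w_{t+1}=\Pi_\cW(w_t-ay_t)$, where $\Pi_\cW$ is the projection onto $\cW$. For $u\in\cW$ we have $\|w_{t+1}-u\|^2\le\|w_t-u\|^2-2a\ip{y_t}{w_t-u}+a^2\|y_t\|^2$. Summing over $t$ gives
\begin{equation}\label{eq:regret}
\frac1N\sum_{t=1}^N\ip{y_t}{w_t-u}\le2a+\frac a{2N}\sum_{t=1}^N\|y_t\|^2 .
\end{equation}
A \emph{transcript} is a sequence $\omega=(y_1,\dots,y_N)\in\Gamma^N$. Its model and its certificate are
\[
w(\omega)=\frac1N\sum_{t=1}^Nw_t,\qquad \gap_V(\omega)=\max_{u\in\cW}\frac1N\sum_{t=1}^N\ip{G_V(w_t)}{w_t-u}.
\]
By convexity, and since $\cW$ has diameter at most $2$,
\begin{equation}\label{eq:cert}
0\le F_V(w(\omega))-\min_\cW F_V\le\gap_V(\omega)+2a .
\end{equation}

Let $P_V$ be the law of the transcript generated by one of the following rules, with fresh randomness at each step.
\begin{itemize}
\item \emph{Sampling case} ($\kappa=1/\alpha$): $y_t=g(w_t,x)$ for a uniformly random record $x$ of $V$.
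\item \emph{Gaussian case} ($\kappa<1/\alpha$): $y_t=\rd(G_V(w_t)+\xi_t)$ with $\xi_t\sim\mathcal N(0,I/d)$.
\end{itemize}

\begin{lemma}\label{lem:half}
If $n-m\le|V|\le n$, then $P_V(\gap_V\le20a)\ge1/2$.
\end{lemma}

\begin{proof}
Let $\bar y_t$ be the conditional mean of $y_t$ given the past. In both cases $\E\|y_t\|^2\le2$ and $\|\bar y_t-G_V(w_t)\|\le2a$. In the sampling case this is because the bias is at most $1-|V|/n\le a$. In the Gaussian case it follows from \eqref{eq:round}.

Write $G_V(w_t)=y_t+(G_V(w_t)-\bar y_t)+(\bar y_t-y_t)$ in the definition of $\gap_V$. The first term contributes at most $3a$ in expectation, by \eqref{eq:regret}. The second contributes at most $4a$. The third is a martingale difference, and contributes at most
\[
\frac1N\,\E\sum_t\ip{\bar y_t-y_t}{w_t}+\frac1N\,\E\Big\|\sum_t(\bar y_t-y_t)\Big\|\le0+\sqrt{2/N}\le2a .
\]
So $\gap_V+2a$ has mean at most $11a$. It is nonnegative by \eqref{eq:cert}, and Markov's inequality finishes the proof.
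\end{proof}

Let $\pi_V$ be $P_V$ conditioned on $\gap_V\le20a$. This is the distribution that the unlearner will reproduce.

\subsection{One distribution that dominates all retrainings}

Let $S=(x_1,\dots,x_n)$. In the sampling case, set $Q_S=P_S$. In the Gaussian case, put
\[
C_0=2+\log_2(4/c_0),\qquad s=\Big\lfloor\frac{\ell}{4C_0\ln(1/\alpha)}\Big\rfloor\ge1,
\]
and add dummy records $x_{n+1},\dots,x_{n+m}$ with $g(\cdot,x_i)=0$. Draw $\mathbf i=(i_1,\dots,i_s)$ uniformly from $[n+m]^s$, once for the whole run, and let
\[
H_{\mathbf i}(w)=G_S(w)-\frac ps\sum_{j=1}^sg(w,x_{i_j}).
\]
Then $Q_S$ is the law of the transcript generated by $y_t=\rd(H_{\mathbf i}(w_t)+\xi_t)$, averaged over $\mathbf i$.

\begin{lemma}[Domination]\label{lem:cover}
Let $R=\sqrt b$. For every $U\subseteq S$ with $|U|\le m$ and every $\omega$, we have $P_{S\setminus U}(\omega)\le R\,Q_S(\omega)$.
\end{lemma}

\begin{proof}
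In the sampling case, deleting $U$ multiplies the conditional probability of each step by at most $1/(1-p)$. The ratio is thus at most $e^{2pN}$. By \eqref{eq:p}, $2pN=O(c_0\ell)$, which is at most $\ell/2$ for small $c_0$.

In the Gaussian case, consider the sequence $z=(z_1,\dots,z_N)$ before rounding. If $z_t=H(w_t)+\xi_t$ for a vector field $H$, then $z$ has density
\[
\phi_H(z)=(d/2\pi)^{Nd/2}\exp\Big(-\frac d2\sum_t\|z_t-H(w_t)\|^2\Big).
\]
Here each $w_t$ is determined by $\rd(z_1),\dots,\rd(z_{t-1})$, in a way that does not depend on $H$.

Fix $z$, and with it all the $w_t$. Let $J\subseteq[n+m]$ consist of the positions of $U$ and of $m-|U|$ dummy positions. For $\mathbf i$ uniform in $J^s$, the vector $H_{\mathbf i}(w_t)$ has mean $G_{S\setminus U}(w_t)$, and its expected squared distance from that mean is at most $p^2/s$. By Jensen's inequality,
\[
\E_{\mathbf i\in J^s}\,\phi_{H_{\mathbf i}}(z)\ \ge\ \exp\big(\E_{\mathbf i\in J^s}\ln\phi_{H_{\mathbf i}}(z)\big)\ \ge\ \phi_{G_{S\setminus U}}(z)\,e^{-Ndp^2/(2s)} .
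\]
A uniform element of $[n+m]^s$ lies in $J^s$ with probability at least $(p/2)^s$. Integrating over all $z$ that round to $\omega$ gives
\[
P_{S\setminus U}(\omega)\le\exp\Big(s\ln\frac2p+\frac{Ndp^2}{2s}\Big)\,Q_S(\omega).
\]
By \eqref{eq:p}, $\ln(2/p)\le C_0\ln(1/\alpha)$, so the first term in the exponent is at most $\ell/4$. For the second term, use $s\ge\ell/(8C_0\ln(1/\alpha))$ and $p^2\le c_0^2\alpha^2\ell^2/(d\ln(1/\alpha))$. It is then $O(c_0^2C_0\ell)$, which is at most $\ell/4$ for small $c_0$.
\end{proof}

We now restrict $Q_S$ to accurate transcripts, and round its weights so that they can be stored. Let
\[
\Omega_S=\{\omega:\ Q_S(\omega)>0,\ \gap_S(\omega)\le22a\}.
\]
For $\omega\in\Omega_S$, let $q_S(\omega)$ be the power of two in $[Q_S(\omega),2Q_S(\omega))$. Let $\nu_S$ be the distribution on $\Omega_S$ proportional to $q_S$.

\begin{lemma}\label{lem:sandwich}
We have $\nu_S\le4R\,Q_S$, and $\pi_{S\setminus U}\le4R\,\nu_S$ for every $U\subseteq S$ with $|U|\le m$.
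\end{lemma}

\begin{proof}
Since $\|G_S-G_{S\setminus U}\|\le p\le a$, we have $\gap_S\le\gap_{S\setminus U}+2a$. Together with Lemmas~\ref{lem:half} and~\ref{lem:cover}, this shows that $\pi_{S\setminus U}$ is supported on $\Omega_S$ and is at most $2Rq_S$ there. Hence $Z=\sum_{\omega\in\Omega_S}q_S(\omega)$ satisfies $1/(2R)\le Z\le2$. Both claims now follow from $\nu_S=q_S/Z$.
\end{proof}

\subsection{The algorithms}

\paragraph{The learner.} On a dataset $V$ with $n-m\le|V|<n$, output $w(\omega)$ with $\omega\sim\pi_V$. On a dataset $S$ of size $n$, draw $K=1+\lceil4R\ln(1/\delta)\rceil$ independent transcripts $\omega_1,\dots,\omega_K$ from $\nu_S$. Form a \emph{table} that lists, for each of these transcripts $\omega=(y_1,\dots,y_N)$,
\begin{itemize}
\item $\omega$ itself and the integer $\log_2q_S(\omega)$;
\item for each $t$, the vector $G_S(w_t)$ and the number of records $x\in S$ with $g(w_t,x)=y_t$.
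\end{itemize}

We bound the size of the table. In the sampling case, $q_S(\omega)\ge n^{-N}$. In the Gaussian case, $\|H_{\mathbf i}\|\le2$, and every fiber of $\rd$ contains an open cube of side $a/\sqrt d$ inside $[-3/a,3/a]^d$. This gives $\ln(1/q_S(\omega))=O(Nd^2/a^2)$. In both cases the exponent takes $O(\log(nd/a))$ bits. The coordinates of $G_S(w_t)$ are multiples of $a/(n\sqrt d)$ in $[-1,1]$. The table therefore takes
\[
O\big(KNd\log(nd/a)\big)=O\big(d\sqrt b\,\alpha^{-2}\log(1/\delta)\log(nd/\alpha)\big)\le bd/2
\]
bits, by the hypothesis on $b$.

There are finitely many tables, and every neighborhood of a point of $\cW$ contains infinitely many points of $\cW$. So we can assign in advance, to each possible table, its own point of $\cW$ within distance $a$ of $w(\omega_1)$. We choose these points outside the finite set $\cW_0=\{w(\omega):\omega\in\Gamma^N\}$. The model $A(S)$ is the point assigned to the table. There is no side information.

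\paragraph{The unlearner.} If $U=\emptyset$, return the model. Otherwise, recover the table from the model, and let $V=S\setminus U$. For each stored transcript, evaluate $g(w_t,x)$ for $x\in U$, and subtract these contributions from the stored vectors and counts. This gives the corresponding vectors and counts for $V$. They determine $P_V(\omega)$ and $\gap_V(\omega)$, and hence the weight
\[
r(\omega)=\frac{P_V(\omega)\,\one[\gap_V(\omega)\le20a]}{q_S(\omega)} .
\]
Start with $\omega=\omega_1$. For $j=2,\dots,K$, replace $\omega$ by $\omega_j$ with probability $\min\{1,r(\omega_j)/r(\omega)\}$, interpreted as $1$ if $r(\omega)=0$. Output $w(\omega)$.

\begin{lemma}\label{lem:unlearn}
The pair is lazy and is $(0,\delta)$-unlearning for $m$ deletions.
\end{lemma}

\begin{proof}
Laziness holds by construction, and the case $U=\emptyset$ is trivial. Fix $S$ and $U\ne\emptyset$. The reference output $\bar A(\emptyset,A(V))$ is $w(\omega)$ with $\omega\sim\pi_V$.

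On $\Omega_S$, the weight $r$ is proportional to $\tilde r=\pi_V/\nu_S$, and $\tilde r\le4R$ by Lemma~\ref{lem:sandwich}. The $\omega_j$ are independent draws from $\nu_S$. So the unlearner runs $K-1$ steps of a Metropolis chain, for which $\pi_V$ is stationary by detailed balance. From any state, the chain moves to $\omega'$ with probability at least $\nu_S(\omega')\tilde r(\omega')/(4R)=\pi_V(\omega')/(4R)$. Each step thus contracts the total variation distance to $\pi_V$ by a factor $1-1/(4R)$. The final distance is at most $(1-1/(4R))^{K-1}\le\delta$.
\end{proof}

\subsection{Population risk}

Every possible output is within $a$ of some $w(\omega_j)$. It therefore remains to prove
\begin{equation}\label{eq:goal}
\E\Big[\max_{j\le K}F(w(\omega_j))-F^*\Big]\le559a .
\end{equation}
By \eqref{eq:cert}, each $w(\omega_j)$ minimizes $F_S$ to within $24a$. To pass to $F$, we use a multiplicative generalization bound. For a function $\varphi(w,x)$, write $\varphi_\cD(w)$ and $\varphi_S(w)$ for its averages over $x\sim\cD$ and over $x\in S$.

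\begin{lemma}\label{lem:gen}
Let $\varphi\colon\cW\times\cX\to[0,1]$, and let $\cM\colon\cX^{n'}\to\cW$ be $(1,\eta)$-DP. If $S\sim\cD^{n'}$ and $w=\cM(S)$, then for every $k\ge1$,
\[
\Pr\big[e^{-2}n'\varphi_\cD(w)-n'\varphi_S(w)\ge k\big]\le e^{-k}+n'\eta .
\]
\end{lemma}

\begin{proof}
Let $Z(w,S)=e^{-2}n'\varphi_\cD(w)-\sum_i\varphi(w,x_i)$ and $\psi(z)=e^{\min\{z,k\}}$. Let $S^i$ be $S$ with $x_i$ replaced by a fresh sample $x'$. For fixed $w$, this changes $Z$ by at most $1$. Hence
\begin{align*}
\E[\varphi_\cD(w)\psi(Z(w,S))]&=\E[\varphi(w,x')\psi(Z(w,S))]\le e\,\E[\varphi(w,x')\psi(Z(w,S^i))]\\
&\le e^2\,\E[\varphi(w,x_i)\psi(Z(w,S))]+\eta e^{k+1}.
\end{align*}
In the last step we fixed $S$ and $x'$, used DP to replace $\cM(S)$ by $\cM(S^i)$ in a function with values in $[0,e^k]$, and then exchanged $x_i$ and $x'$. Summing over $i$ and dividing by $e^2$ gives $\E[Z\psi(Z)]\le n'\eta e^k$. Finally, $z\psi(z)\ge e^k\one[z\ge k]-1$ for all $z$.
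\end{proof}

We apply this lemma to the excess of $f$ over an affine minorant. Subtracting $f(w_1,x)$ from $f(\cdot,x)$ changes neither the algorithms nor excess risks, so we may assume $|f|\le2$. Let $v_1=w_1$ and $v_{t+1}=\Pi_\cW(v_t-a\,\E_{x\sim\cD}\nabla f(v_t,x))$. These points depend on $\cD$ but not on $S$. Define
\[
\lambda(w,x)=\frac1N\sum_{t=1}^N\big(f(v_t,x)+\ip{\nabla f(v_t,x)}{w-v_t}\big),\qquad \varphi=\frac{f-\lambda}4 .
\]
By convexity and the Lipschitz bound, $\varphi$ takes values in $[0,1]$. By \eqref{eq:regret},
\begin{equation}\label{eq:minorant}
\lambda_\cD(w)\ge F^*-3a\qquad\text{for all }w\in\cW .
\end{equation}
Call $w$ \emph{bad} for $S$ if $\varphi_\cD(w)>15(\varphi_S(w)+a)$.

\begin{lemma}\label{lem:bad}
The probability that some $w(\omega_j)$ is bad for $S$ is at most $2a$.
\end{lemma}

\begin{proof}
First let $S\sim\cD^n$ and $\omega\sim Q_S$. Put $k=\ln(b^2/a)$ and $\eta=a/(nb^2)$. For large $C$ we have $k\le3\ell\le an$ and $N,s\le n/2$.

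In both cases, $Q_S$ can be sampled by first drawing at most $n/2$ indices independently of the data: the $N$ sampled positions, or the tuple $\mathbf i$. Condition on these indices and on the records at them. The other $n'\ge n/2$ records remain i.i.d. We claim that $\omega$ is a $(1,\eta)$-DP function of them.

In the sampling case, $\omega$ does not depend on them at all. In the Gaussian case, we have $d\le2\alpha^{-2}$, and Proposition~\ref{prop:gauss} applies with $\Delta=2/n$ and $\rho=2Nd/n^2=O((\alpha^2n)^{-2})$. Moreover,
\[
1\le\ln(1/\eta)\le\ln(\alpha^2n)+4\ell\le2\alpha^2n .
\]
So $\rho\ln(1/\eta)=O(1/C)\le1/9$, and $\rho+2\sqrt{\rho\ln(1/\eta)}\le1$. This proves the claim.

Since $\varphi\ge0$ and $2e^2<15$, Lemma~\ref{lem:gen} shows that $w(\omega)$ is bad with probability at most $e^{-k}+n\eta=2a/b^2$. Given $S$, each $\omega_j$ has law $\nu_S\le4RQ_S$. A union bound over $j$, with $4RK\le b^2$, completes the proof.
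\end{proof}

Let $w^*$ minimize $F$, and put
\[
\Delta_S=|F_S(w^*)-F^*|+\sup_{w\in\cW}|\lambda_\cD(w)-\lambda_S(w)|.
\]
Each $\lambda(\cdot,x)$ is affine, with constant term at most $3$ in absolute value and slope at most $1$ in norm. Bounding variances gives $\E\Delta_S\le(2+3+1)/\sqrt n\le6a$. If $w=w(\omega_j)$ is not bad, then
\begin{align*}
F(w)-F^*+3a&=4\varphi_\cD(w)+\big(\lambda_\cD(w)-F^*+3a\big)\\
&\le15\big(4\varphi_S(w)+\lambda_\cD(w)-F^*+3a\big)+60a &&\text{by \eqref{eq:minorant}}\\
&=15\big(F_S(w)-F^*+\lambda_\cD(w)-\lambda_S(w)+3a\big)+60a\\
&\le15(27a+\Delta_S)+60a &&\text{as }F_S(w)\le F_S(w^*)+24a .
\end{align*}
The excess risk never exceeds $2$. By Lemma~\ref{lem:bad}, the left side of \eqref{eq:goal} is thus at most $15\cdot33a+60a+4a=559a$. The expected worst-case excess risk of the pair is at most $560a\le\alpha$, which proves Theorem~\ref{thm:lower}. \qed

\section{Proof of Theorem~\ref{thm:upper} (Upper Bound)}\label{app:upper}

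Let $\cW$ be the unit ball, let $\cX$ be the set of convex $1$-Lipschitz functions on $\cW$, and let $f(w,x)=x(w)$. We only use distributions with finite support. Fix a pair with capacity $m\ge1$. Notation introduced in Appendix~\ref{app:lower} is not used here.

\subsection{A ceiling that holds for any memory}

The following lemma adapts the packing argument of~\cite{RKL26}.

\begin{lemma}\label{lem:ceiling}
We have $m<400e\,\alpha n$.
\end{lemma}

\begin{proof}
Suppose that $p=m/n\ge400e\alpha$. By a volume argument, $\cW$ contains at least $(2e)^d$ points at pairwise distance at least $1/(2e)$. The open balls $B_v$ of radius $1/(4e)$ around these points $v$ are disjoint. For each $v$, let $\cD_v$ put mass $p/10$ on the function $\|\cdot-v\|$, and the rest on the zero function. The excess risk of $w$ is then $p\|w-v\|/10$.

Let $U$ consist of the nonzero records of $S\sim\cD_v^n$. By Markov's inequality, $\Pr[|U|>m]\le0.1$. Also by Markov's inequality, the probability that $|U|\le m$ and the unlearned model lies outside $B_v$ is at most $40e\alpha/p\le0.1$.

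Let $\mu$ be the sub-probability law of $\bar A(\emptyset,A(S\setminus U),T(S\setminus U))$ on the event $|U|\le m$. It does not depend on $v$. The unlearning guarantee gives $\mu(B_v)\ge e^{-\eps}(0.8-\delta)\ge0.7e^{-d}$. Summing over $v$ gives $1\ge0.7\cdot2^d$, a contradiction.
\end{proof}

\subsection{The hard distributions}

Let $c_1$ be a small absolute constant, and put
\[
L=\eps+\ln\frac b\alpha,\quad d'=\min\{d,\alpha^{-2}\},\quad q=2\Big\lceil\frac1{\alpha\sqrt{d'}}\Big\rceil,\quad k=\Big\lceil\frac{200L}{\ln q}\Big\rceil,\quad M=\Big\lfloor\frac{c_1d'}L\Big\rfloor .
\]
Then $L\ge\ln2$ and $2\le q\le4/(\alpha\sqrt{d'})$. Hence $\ln q\le3L$ and $200L\le k\ln q\le203L$. Treating $d\ge\alpha^{-2}$ and $d<\alpha^{-2}$ separately, one checks that $d'\ln q\ge\frac12d\ln(1+1/(\alpha^2d))$. Given Lemma~\ref{lem:ceiling}, it therefore suffices to prove
\begin{equation}\label{eq:target}
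m=O\big(n\alpha L/\sqrt{d'\ln q}\big).
\end{equation}
If $M=0$, then $L^2\ge c_1d'\ln q/3$, and \eqref{eq:target} follows from Lemma~\ref{lem:ceiling}. So assume $M\ge1$, and put
\[
D=\Big\lfloor\frac d{2M}\Big\rfloor,\qquad \beta=500\alpha,\qquad \zeta=\frac\beta{\sqrt{kM}} .
\]
For small enough $c_1$,
\begin{equation}\label{eq:params}
D\ge2030L\ge k\lceil8\ln q\rceil,\qquad \beta\le Mkq\zeta\le2000\sqrt{203c_1/\ln q}\le1/8 .
\end{equation}
Since $k\zeta=\beta\sqrt{k/M}=O(\alpha L/\sqrt{d'\ln q})$, it is enough to derive a contradiction from
\begin{equation}\label{eq:contra}
m\ge10\,nk\zeta .
\end{equation}

\paragraph{Codewords and tags.} We use two standard packings.
\begin{itemize}
\item The unit sphere of $\R^r$ contains a set of at least $e^{r/8}$ points that is closed under negation and has pairwise inner products at most $1/2$. Indeed, for a maximal such set the caps $\{y:\ip yz>1/2\}$ cover the sphere, and each has measure at most $e^{-r/8}$.
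\item There is a code $\cC\subseteq[q]^k$ with minimum distance at least $k/4$ and $|\cC|\ge q^{k/8}\ge e^{25L}$. This is the greedy Gilbert--Varshamov construction, with the Chernoff bound $\Pr[\mathrm{Bin}(k,1/q)\ge3k/4]\le q^{-k/8}$.
\end{itemize}
By \eqref{eq:params}, $\R^D$ contains $k$ mutually orthogonal subspaces of dimension $\lceil8\ln q\rceil$. In the $j$th, choose unit vectors $z_{j,1},\dots,z_{j,q}$ that form $q/2$ antipodal pairs and have pairwise inner products at most $1/2$. In particular $\sum_sz_{j,s}=0$. For $\tau\in\cC$, let
\[
v(\tau)=\frac1{\sqrt k}\sum_{j=1}^kz_{j,\tau_j}.
\]
These are unit vectors, and $\ip{v(\tau)}{v(\tau')}\le7/8$ for $\tau\ne\tau'$. Let $\cH\subseteq\R^D$ be a set of at least $e^{D/8}$ unit vectors at pairwise distance at least $1$. We call its elements \emph{tags}.

\paragraph{Records.} Write $w=(u_1,t_1,\dots,u_M,t_M,w_{\rm rest})$ with $u_i,t_i\in\R^D$. For a map $h\colon\cC\to\cH$, define the convex set
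\[
\cK_h=\Big\{w:\ w_{\rm rest}=0,\ \ \sqrt{2M}\,(u_i,t_i)\in\conv\{(v(\tau),h(\tau)):\tau\in\cC\}\text{ for all }i\Big\}\subseteq\cW .
\]
We use three kinds of records: the zero function, the \emph{tag record} $\dist(\cdot,\cK_h)$, and the \emph{linear records} $x_{i,j,s}(w)=\ip{z_{j,s}}{u_i}$.

For $\sigma=(\sigma_1,\dots,\sigma_M)\in\cC^M$, let $\cD_{h,\sigma}$ put mass $1/4$ on the tag record, mass $\zeta$ on each $x_{i,j,s}$ with $s\ne\sigma_{i,j}$, and the remaining mass on zero. This is a distribution by \eqref{eq:params}. Because $\sum_sz_{j,s}=0$, its population loss is
\[
F(w)=\frac14\dist(w,\cK_h)-\frac\beta{\sqrt M}\sum_{i=1}^M\ip{v(\sigma_i)}{u_i}.
\]
Let $\dec_i(w)$ be the tag nearest to $\sqrt{2M}\,t_i$, with ties broken in a fixed way.

\begin{lemma}[Accurate models display their tags]\label{lem:decode}
For every $w\in\cW$, the fraction of $i\in[M]$ with $\dec_i(w)\ne h(\sigma_i)$ is at most $(F(w)-F^*)/(10\alpha)$.
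\end{lemma}

\begin{proof}
Let $w'$ be the projection of $w$ onto $\cK_h$, with blocks $(u_i',t_i')$. The linear part of $F$ is $\beta$-Lipschitz, and $\beta\le1/8$. Hence
\[
F(w)-F(w')\ge(1/4-\beta)\|w-w'\|\ge\beta\|w-w'\| .
\]
So $F$ is minimized on $\cK_h$, and $F^*=-\beta/\sqrt2$.

Write $\sqrt{2M}(u_i',t_i')$ as a convex combination of the points $(v(\tau),h(\tau))$, and let $\theta_i$ be the total weight on $\tau\ne\sigma_i$. Then
\[
F(w')-F^*\ge\frac\beta{8\sqrt2}\cdot\frac1M\sum_i\theta_i,\qquad \|\sqrt{2M}\,t_i'-h(\sigma_i)\|\le2\theta_i .
\]
By Cauchy--Schwarz, $\frac1M\sum_i\sqrt{2M}\|t_i-t_i'\|\le\sqrt2\|w-w'\|$. Combining these bounds,
\[
\frac1M\sum_i\|\sqrt{2M}\,t_i-h(\sigma_i)\|\le\frac{16\sqrt2}\beta\,(F(w)-F^*).
\]
A block is decoded wrongly only if its term is at least $1/2$. The claim follows since $32\sqrt2/500<1/10$.
\end{proof}

\subsection{A deletion request retrieves a tag}

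Draw $h\in\cH^\cC$, $\sigma\in\cC^M$ and $I\in[M]$ independently and uniformly. Call the $k$ records $x_{I,j,\sigma_{I,j}}$, $j\in[k]$, \emph{special}. They have mass zero under $\cD_{h,\sigma}$. Let $\cD^+$ be obtained from $\cD_{h,\sigma}$ by moving mass $\zeta$ from the zero function to each special record. All linear records of block $I$ then have mass $\zeta$, so \emph{$\cD^+$ does not depend on $\sigma_I$}.

Draw $S\sim(\cD^+)^n$, and let $U$ consist of its special records. Let $S^\circ$ be $S$ with each special record replaced by zero, and let $U^\circ$ consist of these new zeros. This coupling has three properties.
\begin{enumerate}
\item[(i)] $S\setminus U=S^\circ\setminus U^\circ$ and $|U|=|U^\circ|$.
\item[(ii)] Given $(h,\sigma)$, we have $S^\circ\sim\cD_{h,\sigma}^n$, and $(S^\circ,U^\circ)$ is independent of $I$.
\item[(iii)] $\E|U|=nk\zeta$. By \eqref{eq:contra}, the event $E=\{|U|\le m\}$ has probability at least $0.9$.
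\end{enumerate}
On $E$, let $w=\bar A(U,A(S),T(S))$ and $w^\circ=\bar A(U^\circ,A(S^\circ),T(S^\circ))$.

\begin{lemma}\label{lem:success}
$\Pr[E\text{ and }\dec_I(w)=h(\sigma_I)]\ge0.6\,e^{-2\eps}$.
\end{lemma}

\begin{proof}
By (ii) and the definition of capacity, $\E[(F(w^\circ)-F^*)\one_E]\le\alpha$. Again by (ii), $I$ is uniform given $h$, $\sigma$, $E$ and $w^\circ$. Lemma~\ref{lem:decode} and (iii) therefore give
\[
\Pr[E\text{ and }\dec_I(w^\circ)=h(\sigma_I)]\ge0.9-0.1=0.8 .
\]
Now fix $h,\sigma,I,S$ such that $E$ holds. By (i), $w$ and $w^\circ$ are both $(\eps,\delta)$-indistinguishable from the same reference output. So for every set $B$,
\[
\Pr[w^\circ\in B]\le e^{2\eps}\Pr[w\in B]+(1+e^\eps)\delta\le e^{2\eps}\Pr[w\in B]+0.2 .
\]
Take $B=\{w':\dec_I(w')=h(\sigma_I)\}$ and average.
\end{proof}

\subsection{The state cannot hold the tags}

\begin{lemma}\label{lem:count}
$\Pr[E\text{ and }\dec_I(w)=h(\sigma_I)]\le64\,bM/|\cC|+e^{-D/16}$.
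\end{lemma}

\begin{proof}
Give each record of $S$ a label: ``zero'', ``tag record'', or its index $(i,j,s)$. Condition on $I$, on $(\sigma_i)_{i\ne I}$, on all the labels, and on the coins of the algorithms. The law of the labels depends on neither $h$ nor $\sigma_I$. So $h$ and $\sigma_I$ remain independent and uniform.

The stored state $Y=(A(S),T(S))$ is now a function of $h$ alone. The request $U$ contains only linear records, and is a function of $\sigma_I$ alone. Hence there are fixed maps $g_y\colon\cC\to\cH$, one for each of the at most $2^{bd}$ states $y$, such that $\dec_I(w)=g_Y(\sigma_I)$ on $E$.

Let $X_y=|\{\tau\in\cC:g_y(\tau)=h(\tau)\}|$. The conditional success probability is at most $\E[\max_yX_y]/|\cC|$. Put $\theta=D/16\ge1$. Each $X_y$ is binomial, with $|\cC|$ trials and success probability $1/|\cH|\le e^{-2\theta}$. Thus $\E e^{\theta X_y}\le\exp(|\cC|e^{-\theta})$, and Jensen's inequality gives
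\[
\E\max_yX_y\le\frac1\theta\ln\sum_y\E e^{\theta X_y}\le\frac{bd+|\cC|e^{-\theta}}\theta .
\]
The claim follows from $d\le4MD$.
\end{proof}

Since $M\le\alpha^{-2}$, we have $e^{2\eps}bM\le e^{2L}$. Also $|\cC|\ge e^{25L}$ and $D/16\ge100L$. Lemmas~\ref{lem:success} and~\ref{lem:count} now give
\[
0.6\le64e^{-23L}+e^{-98L},
\]
which is false because $L\ge\ln2$. This refutes \eqref{eq:contra} and proves Theorem~\ref{thm:upper}. \qed

\section{Proof of Theorem~\ref{thm:pure} (Pure Unlearning)}

We use the standard device of mixing with a uniform distribution. In the notation of Appendix~\ref{app:lower}, take the pair constructed there with $\delta=\eps a/|\Gamma|^N$. Then $\ln(1/\delta)\le\ln(1/\eps)+\mathrm{poly}(d/\alpha)$, so the hypotheses of Theorem~\ref{thm:lower} hold once the constant in Theorem~\ref{thm:pure} is large enough.

Modify the pair as follows. On every input, with probability $a$, the learner instead outputs a uniformly random point of $\cW_0$. The unlearner returns any model in $\cW_0$ unchanged. This is unambiguous, because tables are encoded outside $\cW_0$. The pair remains lazy, and it has at most $2^{bd/2}+|\cW_0|\le2^{bd}$ states. Its expected worst-case excess risk is at most $560a+2a\le\alpha$.

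Fix $S$ and $U\ne\emptyset$. The two laws to be compared are supported on $\cW_0$, and each gives every point mass at least $a/|\cW_0|$. By Lemma~\ref{lem:unlearn}, their masses at any point differ by at most $\delta$. Their ratio in either direction is therefore at most $1+\delta|\cW_0|/a\le1+\eps\le e^\eps$. \qed

\section{Proof of Proposition~\ref{prop:linear} (Linear Loss)}

The map $\Psi(z)=z/(\|z\|+\alpha/4)$ is a bijection from $\R^d$ onto the open unit ball. Define
\[
A(V)=\Psi\Big(\frac1n\sum_{x\in V}x\Big),\qquad \bar A(U,w)=\Psi\Big(\Psi^{-1}(w)-\frac1n\sum_{x\in U}x\Big).
\]
The pair is lazy, and $\bar A(U,A(S))=A(S\setminus U)$. So it is $(0,0)$-unlearning.

Let $\mu$ be the mean of $\cD$, and let $z=\frac1n\sum_{x\in S\setminus U}x$. The excess risk of the output is
\[
\|\mu\|-\ip\mu{\Psi(z)}\le\|z\|-\ip z{\Psi(z)}+2\|z-\mu\|\le\frac\alpha4+2\Big\|\frac1n\sum_{x\in S}x-\mu\Big\|+\frac{2|U|}n .
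\]
The expectation of its maximum over $|U|\le\alpha n/8$ is at most $\alpha/4+2/\sqrt n+\alpha/4\le\alpha$. \qed

\end{document}
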